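# Minimax Estimation of Approximate Factor Models Assisted by a Sparse Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal components estimate the factors of a $p\times T$ panel with mean squared error $p^{-1}+T^{-2}$, and the second term is the obstacle in short panels. We determine how much of it an auxiliary network can remove when the average degree is bounded and the idiosyncratic errors may be correlated along the network. The answer depends on the growth rate $d$ of the network and on the eigenvalue $\mu$ with which it carries the loadings. For every $T$ exceeding the number of factors, the minimax rate is, up to factors $p^{o(1)}$,
$$
p^{-1}+p^{-a}T^{-2(1-a)},\qquad a=\min\Big\{1,\frac{2\log\max(\mu,1)}{\log d}\Big\}.
$$
Thus the network brings no polynomial gain when $\mu\le1$, and it gives the rate for known loadings when $\mu\ge\sqrt d$. In between, the factors are estimable at a polynomial rate from a fixed number of periods, even when the network alone reveals nothing about the individual loadings. A polynomial-time path-counting estimator attains the rate without a parametric network model. The matching lower bound holds in a logistic latent space model with Gaussian errors.

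*Key words and phrases:* approximate factor model, Kesten–Stigum threshold, latent space model, minimax rate, short panel, sparse network

## 1. Introduction

An approximate factor model splits a panel of $p$ individuals and $T$ periods into a few common factors and weakly dependent errors (Chamberlain and Rothschild, 1983; Bai and Ng, 2002). It is usually fitted by principal components (Bai, 2003) or by quasi-likelihood (Bai and Liao, 2016). With known loadings, the factors could be estimated with mean squared error $p^{-1}$. Principal components give $p^{-1}+T^{-2}$, and they are inconsistent for fixed $T$ under serial correlation or heteroskedasticity (Bai, 2003).

Auxiliary information can reduce the need for a long panel. Fan, Liao and Wang (2016) project the data on characteristics that explain the loadings, and Fan and Liao (2022) use exogenous weights that are correlated with the loadings. Both methods allow fixed $T$.

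A network among the individuals is another such source. Yu et al. (2020) smooth principal components over the network. Their bound on the factors improves in order when a nonvanishing share of the loadings lies in the span of $o(p)$ Laplacian eigenvectors. Zhao, Fan and Zhang (SS-2024-0170), hereafter ZFZ, let the same latent variables generate the loadings and the edges. They obtain a faster rate for the loadings, and consistency for the factors as $T\to\infty$. Related joint models are studied by Zhang, Xu and Zhu (2022), Li, Xu and Zhu (2025), and Lee and Xie (2026).

The theory of ZFZ requires a dense network that is independent of the errors. Both requirements are restrictive. Many networks have only a few edges per node, so that latent positions cannot be estimated consistently. Edges also transmit idiosyncratic shocks. Indeed, the co-holding network used by ZFZ comes from a study of excess co-movement caused by common ownership (Anton and Polk, 2014). Linked individuals then move together both because their loadings are similar and because their errors are correlated. This is a form of the confounding between homophily and contagion (Shalizi and Thomas, 2011), and it is unclear whether such a network can help at all.

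In this paper, we answer that question. There are three contributions. First, we propose an estimator that correlates individuals joined by long paths, and we derive its rate for every $T$. The network kernel and its relation to the loadings are unknown and nonparametric, and the latent dimension may exceed the number of factors. ZFZ list the last two features as directions for future work. Second, we prove a matching lower bound, which establishes two phase transitions and the exact exponent between them. Third, we show that independence between the network and the errors is a substantive assumption, because it makes both transitions disappear. To our knowledge, this is the first minimax rate for factors under network-dependent errors.

Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 concludes. Complete proofs follow in the supplementary material.

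## 2. Methodology

### 2.1 Model and Parameter Estimation

Let $z_1,\dots,z_p$ be independent unobserved draws from a probability space $(\mathcal Z,\pi)$, and write $Z=(z_1,\dots,z_p)$. We observe the $p\times T$ panel
$$
Y=BF+\mathcal E,\qquad B=(b(z_1),\dots,b(z_p))^\top,\qquad T^{-1}FF^\top=I_r. \tag{2.1}
$$
Here $b:\mathcal Z\to\mathbb R^r$ gives the loadings, $F\in\mathbb R^{r\times T}$ is a nonrandom parameter, and $r<T$ is fixed and known. We also observe the adjacency matrix $A$ of a simple undirected graph. Given $Z$, its edges are independent, with
$$
\Pr(A_{ij}=1\mid Z)=P_{ij},\qquad \operatorname{logit}(P_{ij})=\log W(z_i,z_j)-\log p, \tag{2.2}
$$
where $W\ge0$ is symmetric. This is an inhomogeneous random graph in the sense of Bollobás, Janson and Riordan (2007). We call $(\pi,W,b)$ the *design* and hold it fixed as $p\to\infty$. Taking $\log W$ to be a sum of two degree effects and a bilinear form gives the latent space model of ZFZ with bounded average degree.

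Let $\mathcal W$ be the integral operator of $W$ on $L^2(\pi)$. For $g\in L^2(\pi)$, let $\nu(g)$ be the largest modulus of an eigenvalue of $\mathcal W$ whose eigenspace is not orthogonal to $g$, with $\nu(0)=0$. Define
$$
d=\|\mathcal W\|_{\rm op},\qquad \mu=\min_{u\in\mathbb R^r\setminus\{0\}}\nu(u^\top b). \tag{2.3}
$$
The number of paths of length $k$ grows like $pd^k$. The number $\mu\in[0,d]$ measures how strongly the network carries the least visible combination of loadings.

**Example 1 (two blocks).** Let $z_i=\pm1$ with equal probability, $b(z)=z$, and $W(z,z')=d(1+\theta zz')$ with $|\theta|\le1$. Then $\mu=d|\theta|$.

**Example 2 (Gaussian design).** Let $\pi=N(0,I_r)$, $b(z)=z$, $|\theta|<1$, and
$$
W(z,z')=\frac{d}{(1-\theta^2)^{r/2}}\exp\Big\{\frac{2\theta z^\top z'-\theta^2\|z\|_2^2-\theta^2\|z'\|_2^2}{2(1-\theta^2)}\Big\}. \tag{2.4}
$$
This has the form used by ZFZ, with homophily for $\theta>0$ and heterophily for $\theta<0$. The measure $d^{-1}W(z,z')\pi(dz')$ is $N(\theta z,(1-\theta^2)I_r)$. Hence $\mathcal W1=d$, $\mathcal Wb=d\theta b$, and $\mu=d|\theta|$.

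The target is $F$, and we use the loss of ZFZ,
$$
\mathrm{ME}(\widehat F,F)=\min_{O^\top O=I_r}T^{-1}\|O\widehat F-F\|_F^2 .
$$

A *path* of length $k$ is a sequence $\gamma=(\gamma_0,\dots,\gamma_k)$ of distinct vertices in which consecutive vertices are adjacent. Let $(M_k)_{ij}$ be the number of such paths from $i$ to $j$, so that $M_0=I_p$ and $M_1=A$. Put
$$
S_k=(pT)^{-1}Y^\top M_kY. \tag{2.5}
$$
The rows of $\widehat F_k$ are $\sqrt T$ times orthonormal eigenvectors for the $r$ largest eigenvalues of $S_k$. Thus $\widehat F_0$ is the principal component estimator.

The matrix $M_k$ was used for community detection by Massoulié (2014); see also Mossel, Neeman and Sly (2018). Its role in (2.5) resembles that of a time lag in Lam, Yao and Bathia (2011), and that of distant neighbours as instruments in Bramoullé, Djebbari and Fortin (2009).

### 2.2 Computing Algorithm

The path length can be chosen without knowing $d$ or $\mu$.

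**Algorithm 1**

1. Input $Y$, $A$, $r$ and a small constant $\eta\in(0,1)$.
2. Let $\widehat\ell$ be the smallest even $k\ge0$ with $\mathbf 1^\top M_k\mathbf 1\ge p^{2-\eta}/T^2$. If there is none, let $\widehat\ell=0$.
3. Output $\widehat F=\widehat F_{\widehat\ell}$ if $\mathrm{ME}(\widehat F_{\widehat\ell},\widehat F_0)\le p^\eta/T^2$. Otherwise output $\widehat F=\widehat F_0$.

With probability tending to one, Step 2 enumerates $O(p^2)$ paths, so the running time is polynomial. Step 3 protects against an uninformative network.

### 2.3 Benefits of Network

An informal calculation in Example 1 explains the rate. An individual has about $d^\ell$ others at distance $\ell$, and each of their loadings has correlation $\theta^\ell$ with its own. The signal in $S_\ell$ is therefore of size $\mu^\ell$. Summable error covariances cause a bias of order at most $1/T$, whatever the value of $\ell$. The sampling noise has order $(d^\ell/p)^{1/2}$. This suggests the error
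$$
p^{-1}+\mu^{-2\ell}\big(T^{-2}+d^\ell/p\big). \tag{2.6}
$$
Longer paths reduce the relative bias when $\mu>1$, and they increase the relative noise when $\mu^2<d$. Balancing the two at $d^\ell=p/T^2$ leads to
$$
\mathcal R=p^{-1}+p^{-a}T^{-2(1-a)},\qquad a=\min\Big\{1,\frac{2\log\max(\mu,1)}{\log d}\Big\}. \tag{2.7}
$$

## 3. Theoretical Properties

For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the maximum absolute column sum, the spectral norm and the Frobenius norm. Let $W^{(k)}$ be the kernel of $\mathcal W^k$. Let $e=\operatorname{vec}(\mathcal E)$ and $\Sigma=\operatorname{cov}(e\mid A,Z)\in\mathbb R^{pT\times pT}$. Limits are taken as $p\to\infty$ along an arbitrary sequence $T=T_p>r$.

**Assumption 1.**
(1) $\bar d=\sup_z\mathcal W1(z)<\infty$, and $W\in L^{s_0}(\pi\otimes\pi)$ for some $s_0>2$.
(2) For each $s<\infty$, we have $b\in L^s(\pi)$, and $W^{(k_s)}\in L^s(\pi\otimes\pi)$ for some $k_s$.
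(3) $d>1$, and $E\{b(z_1)b(z_1)^\top\}$ is positive definite.

**Assumption 2.** For a number $K=K_p\ge1$, almost surely,
(1) $E(e\mid A,Z)=0$ and $\|\Sigma\|_1\le K$;
(2) $\operatorname{var}(e^\top\Phi e\mid A,Z)\le2K^2\|\Phi\|_F^2$ for every matrix $\Phi$.

Let $\mathcal P(K)$ be the set of all pairs consisting of a matrix $F$ as in (2.1) and a conditional law of $\mathcal E$ satisfying Assumption 2.

Assumptions 1(1) and 1(2) hold whenever $W$ and $b$ are bounded. They also hold in Example 2, where $W^{(k)}$ is (2.4) with parameters $(d^k,\theta^k)$ and belongs to $L^s$ when $(s-1)|\theta|^k<1$.

Assumption 2(1) is a row-wise version of the summability condition of Bai and Ng (2002). Assumption 2(2) follows from it for conditionally Gaussian errors. Stationarity is not required, and $\Sigma$ may depend on $A$ and $Z$ in any way. For example, a stable Gaussian spatial autoregression on the row-normalized network has $\|\Sigma\|_1$ at most a constant times the largest degree. It therefore satisfies Assumption 2 with $K=O(\log p)$ outside an event of vanishing probability, which suffices for Theorem 1.

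**Theorem 1.** *Suppose Assumption 1 holds and $K=p^{o(1)}$. For every $\eta\in(0,1)$, the output of Algorithm 1 satisfies*
$$
\sup_{\mathcal P(K)}\Pr\big\{\mathrm{ME}(\widehat F,F)>p^{2\eta}\mathcal R\big\}\to0 .
$$

The next theorem shows that no procedure has a better exponent, regardless of its computational cost.

**Theorem 2.** *Consider the Gaussian design with any $r\ge1$, $d>1$ and $|\theta|<1$. Let $K=K_p\ge1$ be arbitrary and let $\eta\in(0,1)$. For all large $p$,*
$$
\inf_{\widetilde F}\ \sup_{\mathcal P(K)}\Pr\Big\{\mathrm{ME}(\widetilde F,F)\ge\tfrac1{32}\min(1,Kp^{-\eta}\mathcal R)\Big\}\ge\frac13 .
$$
*The infimum is over all estimators based on $(Y,A)$, including those that know the design. The bound remains true if the errors are required to be Gaussian and independent of $Z$, given $A$.*

The Gaussian designs realize every pair with $d>1$ and $0\le\mu<d$. Thus, up to $p^{o(1)}$, $\mathcal R$ is the minimax rate in the Gaussian design, and this design is least favourable among all designs with the same $(d,\mu)$. Other individual designs may be easier. There are three regimes.

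| Network strength | Minimax rate | Rate for fixed $T$ |
|---|---|---|
| $\mu\le1$ | $p^{-1}+T^{-2}$ | no polynomial rate |
| $1<\mu<\sqrt d$ | $p^{-1}+p^{-a}T^{-2(1-a)}$ | $p^{-2\log\mu/\log d}$ |
| $\mu\ge\sqrt d$ | $p^{-1}$ | $p^{-1}$ |

For $T\le\sqrt p$, a panel of $T$ periods with the network is as accurate as one of $T^{1-a}p^{a/2}$ periods without it. When $\mu<\sqrt d$, the rate $p^{-1}$ still requires $T\ge p^{1/2-o(1)}$.

The point $\mu=\sqrt d$ is the Kesten–Stigum (1966) threshold. Below it, no function of the network in Example 1 is correlated with the block labels (Mossel, Neeman and Sly, 2015). Hence the network alone supplies neither estimated latent positions nor weights correlated with the loadings. Theorem 1 shows that it can nevertheless be useful. With edge probabilities about $18/p$ within blocks and $14/p$ between them, we have $d=16$ and $\mu=2$. The blocks are undetectable from $A$, yet the term $T^{-2}$ improves to $(T\sqrt p)^{-1}$.

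The point $\mu=1$ is where loading correlations along paths cease to be summable, as at the critical point of the Ising model on a tree (Lyons, 1989). It is the threshold for consistency.

**Corollary 1.** *Let $T>r$ be fixed. If Assumption 1 holds and $\mu>1$, there is an estimator that is uniformly consistent over $\mathcal P(K)$ for every $K=p^{o(1)}$. In the Gaussian design with $\mu\le1$, there is a sequence $K=p^{o(1)}$ for which no estimator is uniformly consistent.*

Finally, we consider errors whose covariance does not depend on the network, as in ZFZ.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold with $K=p^{o(1)}$, and $\Sigma$ is nonrandom. If $\mu>0$, then $\mathrm{ME}(\widehat F_2,F)=O_p(p^{-1+\eta})$ for every $\eta>0$.*

Both thresholds are therefore caused by the dependence of the errors on the network. A very small amount of dependence is enough: for bounded $K$, the errors used to prove Theorem 2 satisfy $\|\Sigma-(K/2)I\|_1\to0$.

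## 4. Conclusion

We have found the minimax exponent for estimating factors with the help of a bounded-degree network that may also transmit idiosyncratic shocks. The network begins to substitute for periods at $\mu=1$ and does so completely at $\mu=\sqrt d$. Recovering the latent positions is not necessary for this gain.

Several questions remain. The first is to determine the subpolynomial factors, particularly at the two thresholds. The second is to allow growing degrees. The third is to find the rate when only $\|\Sigma\|_2$ is bounded, a larger class for which Theorem 2 remains valid but may not be sharp.

## Supplementary Material

Section S.1 proves two lemmas on path counts. Section S.2 proves Theorem 1 and Proposition 1. Section S.3 proves Theorem 2 and Corollary 1.

### S.1 Notation and Lemmas

Constants $c,C>0$ depend only on the design and on fixed exponents such as $\eta$ and $\delta$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over $\mathcal P(K)$. We write $X\lesssim y$ if, for every $\delta>0$, w.h.p. $X\le p^\delta y$ simultaneously for all path lengths in the stated range. Only $O(\log p)$ lengths occur, so a uniform bound $EX^2\le p^{o(1)}y^2$ or $E|X|\le p^{o(1)}y$ implies $X\lesssim y$.

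When multiplied by a matrix, a function $g$ stands for the vector $(g(z_i))_{i\le p}$. Put $\bar\nu(g)=\max\{\nu(g),\sqrt d\}\le d$, and fix $\kappa\in(0,1)$ with $(1-\kappa)s_0>2$.

We record three consequences of Assumption 1. First, $\mathcal W$ has norm at most $\bar d$ on every $L^s$. So $W^{(k)}\in L^{s_0}$, and Markov's inequality gives, for each fixed $k$,
$$
\max_{i\ne j}W^{(k)}(z_i,z_j)\le p^{1-\kappa}\quad\text{w.h.p.} \tag{S.1}
$$
Second, for $s\ge2$ the function $w_s(z)=\|W^{(k_s)}(z,\cdot)\|_{L^2}$ lies in $L^s$. By the Cauchy–Schwarz inequality,
$$
|\mathcal W^{k_s}g|\le w_s\|g\|_{L^2},\qquad W^{(k)}(z,z')\le d^kw_s(z)w_s(z')\quad(k\ge2k_s). \tag{S.2}
$$
Third, $\mathcal W$ is Hilbert–Schmidt, and $d$ has a nonnegative eigenfunction because $W\ge0$. Hence $\nu(1)=d$ and
$$
\operatorname{tr}\mathcal W^k\le Cd^k\quad(k\ge2),\qquad cd^k\le\langle1,\mathcal W^k1\rangle\le d^k\quad(k\text{ even}). \tag{S.3}
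$$

**Lemma 1.** *For each $\delta>0$ there is a constant $C$ such that w.h.p. $\max_{i,j}(M_k)_{ij}\le C$ for all $k$ with $d^k\le p^{1-\delta}$. In the same range, $\|M_k\|_F^2\lesssim pd^k$.*

*Proof.* Let $\kappa'=\min(\kappa,\delta/2)$. Choose $s>\max(2,4/\delta)$, so that $\max_iw_s(z_i)\le p^{\delta/4}$ w.h.p. By (S.1) and (S.2), w.h.p.
$$
W^{(k)}(z_i,z_j)\le p^{1-\kappa'}\quad\text{for all }i\ne j\text{ and all }k\ge1\text{ in the range}. \tag{S.4}
$$

An *ear* of a graph is a path whose two distinct endpoints are in the graph and whose edges and interior vertices are new. The union of all paths of length $k$ from $i$ to $j$ can be built from one of them by adding ears of length at most $k$. If $m$ ears are used, its cycle space has $2^m$ elements. It then contains at most $2^m$ paths from $i$ to $j$, since their symmetric differences with a fixed path are distinct elements of that space. So $(M_k)_{ij}>2^m$ forces a subgraph consisting of a path and $m$ successive ears, all with lengths in the range.

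For fixed $m$ there are $O\{(\log p)^{3m+1}\}$ such shapes. To bound the expected number of copies of one shape on the event (S.4), use $P_{ij}\le W(z_i,z_j)/p$, and retain the restriction (S.4) only at the endpoints of each ear. Integrate out the ears in reverse order. An ear of length $k$ with endpoints $z,z'$ contributes at most $p^{k-1}p^{-k}W^{(k)}(z,z')\le p^{-\kappa'}$. The initial path contributes at most $pd^k\le p^2$. If $m\kappa'>2$, the total expectation tends to zero. This proves the first claim.

The second follows from $\|M_k\|_F^2\le C\mathbf 1^\top M_k\mathbf 1$ and $E\,\mathbf 1^\top M_k\mathbf 1\le pd^k$. ∎

**Lemma 2.** *Let $g,h\in\bigcap_{s<\infty}L^s(\pi)$. The following hold in the range $d^k\le p$.*

*(i) $|g^\top M_kh-p\langle g,\mathcal W^kh\rangle|\lesssim p^{1/2}\max\{\bar\nu(g),\bar\nu(h)\}^k$.*

*(ii) For $k\ge1$, let $X_i=\sum_\gamma\{h(z_{\gamma_k})+g(z_{\gamma_{k-1}})\}$, where the sum is over paths of length $k$ from $i$. Then $\|X\|_2\lesssim p^{1/2}\bar\nu(\psi)^k$, where $\psi=\mathcal Wh+g\,\mathcal W1$. In particular, $\|M_kh\|_2\lesssim p^{1/2}\bar\nu(h)^k$ for $k\ge0$.*

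*Proof.* For $k=0$ the claims concern sums of independent variables and are immediate. Let $k\ge1$.

*Step 1: truncation.* Put
$$
w=\sum_{u\in\{1,g,h,\psi\}}\ \sup_{j\ge0}\ \bar\nu(u)^{-j}|\mathcal W^ju| .
$$
By (S.2), $w$ belongs to every $L^s$. So there is $\omega=p^{o(1)}$ with $\pi(w>\omega)\le p^{-2}$. Define
$$
V(z,z')=\frac{W(z,z')}{1+W(z,z')/p}\,1\{W(z,z')\le p^{1-\kappa},\ w(z)\le\omega,\ w(z')\le\omega\},
$$
with operator $\mathcal V$. W.h.p., $P_{ij}=V(z_i,z_j)/p$ for all $i\ne j$. We may therefore take $V/p$ as the edge probabilities. Since $0\le V\le W$, we have $\|\mathcal V\|_{\rm op}\le d$. Moreover,
$$
\|W-V\|_{L^1}\le p^{-1}\|W\|_{L^2}^2+p^{-(1-\kappa)(s_0-1)}\|W\|_{L^{s_0}}^{s_0}+2\bar dp^{-2}\le C/p .
$$
Let $\Delta(z)=\int(W-V)(z,z')\{w(z)+w(z')\}\pi(dz')$. By the Cauchy–Schwarz inequality,
$$
\|\Delta\|_{L^2}^2\le4\bar d\,\big[\omega^2\|W-V\|_{L^1}+\bar d\,E\{w^21(w>\omega)\}\big]\lesssim p^{-1}.
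$$

For $u\in\{g,h,\psi\}$,
$$
\mathcal W^ju-\mathcal V^ju=\sum_{i<j}\mathcal V^{j-1-i}(\mathcal W-\mathcal V)\mathcal W^iu,\qquad |(\mathcal W-\mathcal V)\mathcal W^iu|\le\bar\nu(u)^i\Delta. \tag{S.5}
$$
For $j\le k$, the $L^2$ norm of this difference is $\lesssim d^jp^{-1/2}\le d^{j/2}$. Hence $\|\mathcal V^ju\|_{L^2}\lesssim\bar\nu(u)^j$. The function $\psi'=\mathcal Vh+g\,\mathcal V1$ satisfies $|\psi'-\psi|\le\Delta$, so it obeys the same bound as $\psi$.

Since $|\mathcal V^{k_4}u|\le\mathcal W^{k_4}|u|$, (S.2) upgrades these bounds to $L^4$ when $j\ge k_4$. For $j<k_4$ the $L^4$ norms are bounded directly. Thus
$$
\|\mathcal V^jg\|_{L^4}\lesssim\bar\nu(g)^j,\qquad\|\mathcal V^jh\|_{L^4}\lesssim\bar\nu(h)^j,\qquad\|\mathcal V^j\psi'\|_{L^4}\lesssim\bar\nu(\psi)^j. \tag{S.6}
$$
Below, $\bar\nu$ denotes $\max\{\bar\nu(g),\bar\nu(h)\}$ in part (i) and $\bar\nu(\psi)$ in part (ii).

*Step 2: the mean in (i).* It equals $\{p+O(k^2)\}\langle g,\mathcal V^kh\rangle$. By (S.5) and (S.6),
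$$
|\langle g,(\mathcal W^k-\mathcal V^k)h\rangle|\le\sum_{i<k}\|\mathcal V^{k-1-i}g\|_{L^2}\,\bar\nu^i\|\Delta\|_{L^2}\lesssim p^{-1/2}\bar\nu^k .
$$
So the mean differs from $p\langle g,\mathcal W^kh\rangle$ by $\lesssim p^{1/2}\bar\nu^k$.

*Step 3: second moments.* Expand $E(g^\top M_kh)^2$ and $E\|X\|_2^2$ over pairs of paths. Vertex-disjoint pairs occur only in the first expansion, and they contribute at most the squared mean.

The intersection of any other pair consists of $q+1$ disjoint subpaths, possibly single vertices, for some $q\ge0$. Each subpath is described by its position in each path, its length and its orientation. So there are at most $\{2(k+1)^3\}^{q+1}$ patterns. In the union of the two paths, the number of vertices minus the number of edges is $1-q$. A pattern therefore contributes at most $p^{1-q}|J|$, where $J$ is the integral of the product of the weights and of $V$ over the edges of the union.

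Suppose $q=0$ and the common subpath has $m$ edges. In (i), $J=\langle u_1u_2,\mathcal V^m(u_3u_4)\rangle$, where each $u_i$ is $\mathcal V^{j_i}g$ or $\mathcal V^{j_i}h$ and $\sum_ij_i=2(k-m)$. By (S.6),
$$
|J|\lesssim d^m\bar\nu^{2(k-m)}\le\bar\nu^{2k}.
$$
In (ii), the common subpath is an initial segment of both paths. If $m<k$, then $J=\langle1,\mathcal V^m\{(\mathcal V^{k-1-m}\psi')^2\}\rangle\lesssim\bar\nu^{2k}$. If $m=k$, then $|J|\le4\omega^2d^k$. All patterns with $q=0$ thus contribute $\lesssim p\bar\nu^{2k}$.

Suppose $q\ge1$. The second path adds $q$ ears and at most two pendant paths to the first. On the support of the integrand, $w\le\omega$ at every vertex, so the product of the weights is at most $4\omega^4$ in modulus. A pendant path of length $j$ integrates to at most $\omega d^j$. An ear of length $j$ integrates to at most $p^{1-\kappa}\omega d^j$, as one sees by bounding its last edge by $p^{1-\kappa}$.

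Remove the pendant paths and all ears but one. What remains is a cycle with at most two pendant paths, and the cycle is bounded by (S.3). Hence
$$
p^{1-q}|J|\le C\omega^{q+7}p^{-\kappa(q-1)}d^{2k}.
$$
The sum over patterns and over $q\ge1$ is geometric with ratio $o(1)$. It is therefore $\lesssim d^{2k}\le pd^k\le p\bar\nu^{2k}$.

Markov's inequality now gives (i) and (ii). For the last claim, take $g=0$ and use $\nu(\mathcal Wh)=\nu(h)$. ∎

### S.2 Proofs of Theorem 1 and Proposition 1

We first prove (2.6). The signal eigenvalues of $S_\ell$ can differ by powers of $p$, so the perturbation argument must treat each one on its own scale.

**Lemma 3.** *Let $K=p^{o(1)}$. Let $\ell$ be an even integer, possibly depending on $A$, with $d^\ell\le Cp^{1-\eta}$ w.h.p. Suppose that $\mu>1$ or $\ell=0$. Then, with $\mu^0=1$,*
$$
\mathrm{ME}(\widehat F_\ell,F)\lesssim p^{-1}+\mu^{-2\ell}\tau^2,\qquad\tau=T^{-1}+(d^\ell/p)^{1/2}.
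$$

*Proof. Step 1: the population matrix.* The subspaces $\{u:\nu(u^\top b)\le t\}$ are nested in $t$. Rotate $b$ and $F$ so that each is spanned by coordinate vectors. Let $g_1,\dots,g_r$ be the coordinates of $b$, and put
$$
n_j=\nu(g_j)^\ell,\qquad n=\min_jn_j=\mu^\ell\ge1,\qquad N=\operatorname{diag}(n_j),\qquad Q=(\langle g_j,\mathcal W^\ell g_k\rangle)_{j,k}.
$$
Then $|Q_{jk}|\le C\min(n_j,n_k)$. We claim that, uniformly over the allowed $\ell$,
$$
Q\succeq cN,\qquad\|Q^{-1}N\|_2\le C. \tag{S.7}
$$

For each fixed even $\ell$, $Q$ is positive definite. This follows from Assumption 1(3) if $\ell=0$, and from $\mu>0$ otherwise. As $\ell\to\infty$ through even values, $N^{-1/2}QN^{-1/2}$ converges to a block diagonal matrix. Its block for the value $t$ is the Gram matrix of the projections of $\{g_j:\nu(g_j)=t\}$ on the eigenspaces of $\pm t$. These projections are linearly independent by the choice of coordinates. This proves the first bound. For the second, $N^{-1}Q$ has bounded entries and determinant at least $c^r$, so its inverse is bounded.

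*Step 2: the noise.* Write $M=M_\ell$ and $H=T^{-1/2}F^\top$. Then
$$
S_\ell=H(p^{-1}B^\top MB)H^\top+H\Psi+\Psi^\top H^\top+\Xi,
$$
where $\Psi=p^{-1}T^{-1/2}B^\top M\mathcal E$ and $\Xi=(pT)^{-1}\mathcal E^\top M\mathcal E$. Let $E'$ denote expectation given $(A,Z)$. Assumption 2 gives
$$
\|E'\Xi\|_2\le\|E'\Xi\|_1\le\frac KT\max_{i,j}M_{ij},\qquad E'\|\Xi-E'\Xi\|_F^2\le\frac{2K^2\|M\|_F^2}{p^2},\qquad E'\|\Psi_{j\cdot}\|_2^2\le\frac{K\|Mg_j\|_2^2}{p^2}.
$$
By Lemmas 1 and 2, $\|\Xi\|_2\lesssim\tau$ and $\|\Psi_{j\cdot}\|_2\lesssim p^{-1/2}n_j+\tau$.

Complete $H$ to an orthogonal matrix $(H,H_\perp)$, and let $S_{11},S_{12},S_{22}$ be the blocks of $S_\ell$ in this basis. Fix $\delta\in(0,\eta/4)$. Using Lemma 2(i) as well, w.h.p.
$$
\begin{aligned}
|(S_{11}-Q)_{jk}|&\le p^\delta\{p^{-1/2}\max(n_j,n_k)+\tau\},\\
\|(S_{12})_{j\cdot}\|_2&\le p^\delta(p^{-1/2}n_j+\tau),\qquad\|S_{22}\|_2\le p^\delta\tau .
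\end{aligned}\tag{S.8}
$$

*Step 3: the eigenvectors.* If $\tau/n\ge p^{-2\delta}$, then $\mathrm{ME}\le2r\le2rp^{4\delta}(\tau/n)^2$. So assume $\tau/n<p^{-2\delta}$.

Since $1\le n_j\le d^\ell$, the entries of $N^{-1/2}(S_{11}-Q)N^{-1/2}$ are at most $p^\delta\{(d^\ell/p)^{1/2}+\tau/n\}=o(1)$ in modulus. Thus $S_{11}\succeq cN/2$ and $\|S_{22}\|_2\le\lambda_{\min}(S_{11})/2$. The identity
$$
S_{11}^{-1}N=Q^{-1}N-S_{11}^{-1}(S_{11}-Q)Q^{-1}N,
$$
together with (S.7) and (S.8), gives $\|S_{11}^{-1}N\|_2\le C\{1+p^\delta(p^{-1/2}d^\ell+\tau)/n\}$. By (S.8), we can write $S_{12}=p^{-1/2}NC_1+\tau C_2$ with $\|C_1\|_F,\|C_2\|_F\le\sqrt r\,p^\delta$. Since $d^\ell/p\le\tau$,
$$
\|S_{11}^{-1}S_{12}\|_F\le Cp^{2\delta}(p^{-1/2}+\tau/n). \tag{S.9}
$$

Let $(v_1,v_2)$ be an eigenvector, in block form, for one of the $T-r$ smallest eigenvalues $\lambda$. By the Courant–Fischer theorem, $\lambda\le\|S_{22}\|_2\le\lambda_{\min}(S_{11})/2$. Therefore
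$$
v_1=-(I-\lambda S_{11}^{-1})^{-1}S_{11}^{-1}S_{12}v_2,\qquad\|v_1\|_2\le2\|S_{11}^{-1}S_{12}v_2\|_2 .
$$
Sum over $T-r$ orthonormal eigenvectors of this kind. Then $\sum v_2v_2^\top\preceq I$, and $\sum\|v_1\|_2^2$ is the sum of squared sines of the principal angles between the row spaces of $\widehat F_\ell$ and $F$. The loss is at most twice this sum, so
$$
\mathrm{ME}(\widehat F_\ell,F)\le8\|S_{11}^{-1}S_{12}\|_F^2. \tag{S.10}
$$
Since $\delta$ is arbitrarily small, (S.9) completes the proof. ∎

**Proof of Theorem 1.** Lemma 3 gives $\mathrm{ME}(\widehat F_0,F)\lesssim p^{-1}+T^{-2}$. The function $\mathrm{ME}^{1/2}$ satisfies the triangle inequality. So Step 3 of Algorithm 1 ensures $\mathrm{ME}(\widehat F,F)\lesssim p^{-1}+p^\eta T^{-2}$, which proves the theorem when $\mu\le1$. If $T^2\ge p^{1-\eta}$, then $\widehat\ell=0$ and $\mathrm{ME}(\widehat F,F)\lesssim p^{\eta-1}\le p^\eta\mathcal R$.

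It remains to treat $\mu>1$ and $T^2<p^{1-\eta}$. By Lemma 2(i) and (S.3), w.h.p. $cpd^k\le\mathbf 1^\top M_k\mathbf 1\le Cpd^k$ for all even $k$ with $d^k\le p$. Hence
$$
cp^{1-\eta}/T^2\le d^{\widehat\ell}\le Cp^{1-\eta}/T^2\quad\text{w.h.p.}
$$
Since $\mu^2\ge d^a$, Lemma 3 yields
$$
\mathrm{ME}(\widehat F_{\widehat\ell},F)\lesssim p^{-1}+T^{-2}(p^{1-\eta}/T^2)^{-a}\le\min(p^\eta\mathcal R,\ 2T^{-2}).
$$
In particular, $\mathrm{ME}(\widehat F_{\widehat\ell},\widehat F_0)\lesssim T^{-2}$. Thus $\widehat F=\widehat F_{\widehat\ell}$ w.h.p., and the theorem follows. ∎

**Proof of Proposition 1.** Repeat the proof of Lemma 3 with $\ell=2$. The matrix $Q$ is fixed and positive definite because $\mu>0$. Since $E(M_2)_{ij}\le d^2/p$ and $\Sigma$ is nonrandom,
$$
E\|E'\Xi\|_2\le\frac1{pT}\sum_{i,j,s,t}E(M_2)_{ij}\,|\Sigma_{is,jt}|\le\frac{d^2K}p .
$$
So $\|S_{11}-Q\|_2$, $\|S_{12}\|_F$ and $\|S_{22}\|_2$ are all $\lesssim p^{-1/2}$. Inequality (S.10) gives the result. ∎

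### S.3 Proofs of Theorem 2 and Corollary 1

We change the factors and offset the change by error correlations placed along the paths of the network. The conditional law of the loadings given $A$ is not Gaussian, because of the information in the absent edges. We control it by integration by parts, in the manner of Stein (1981).

Consider the Gaussian design. Let $x\in\mathbb R^p$ collect the first coordinates of $z_1,\dots,z_p$, write $W_{ij}=W(z_i,z_j)$, and let $D$ be the diagonal matrix of degrees. With $\varphi_r$ the $N(0,I_r)$ density, the joint density of $(A,Z)$ is
$$
\Pi=e^{-U}\prod_i\varphi_r(z_i)\prod_{i<j}(W_{ij}/p)^{A_{ij}},\qquad U=\sum_{i<j}\log(1+W_{ij}/p).
$$
By (2.4),
$$
\nabla_x\Pi=-(\Lambda x+\nabla_xU)\Pi,\qquad\Lambda=I_p+\frac{\theta^2D-\theta A}{1-\theta^2}. \tag{S.11}
$$
Up to scale, $\Lambda$ is the Bethe Hessian (Saade, Krzakala and Zdeborová, 2014). On a finite tree its inverse is known to be $\sum_k\theta^kM_k$. The next lemma shows that a truncation of this series is an adequate inverse for our purpose.

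**Lemma 4.** *(i) $E\|\nabla_xU\|_2^2\le C$.*

*(ii) Fix $\delta>0$, and let $\ell\ge1$ satisfy $d^\ell\le p^{1-\delta}$. Put $\bar\mu=\max(\mu,1)$, $G=\sum_{k=0}^\ell\theta^kM_k$ and $R=I_p-G\Lambda$. Then*
$$
\|G\|_1\lesssim\bar\mu^\ell,\qquad\|R\|_2\lesssim\bar\mu^\ell,\qquad\|Rx\|_2\lesssim\bar\mu^\ell(p/d^\ell)^{1/2}.
$$

*Proof.* (i) Let $W'_{ij}=\partial W_{ij}/\partial x_i$. It is $W_{ij}$ times a linear function, so it is square integrable. Also $E(W'_{ij}\mid z_i)=0$, because $\mathcal W1$ is constant. Given $z_i$,
$$
\frac{\partial U}{\partial x_i}=\frac1p\sum_{j\ne i}W'_{ij}(1-P_{ij})
$$
is a sum of independent terms. Its conditional variance is at most $p^{-1}E(W_{ij}'^2\mid z_i)$. Since $E(P_{ij}^2\mid z_i)\le d/p$, its squared conditional mean is at most $dp^{-1}E(W_{ij}'^2\mid z_i)$. Take expectations and sum over $i$.

(ii) Fix $d''>d'>d$. Given $z_i$, the sum $\sum_{j\neq i}\min(P_{ij},p^{-\kappa})$ has independent terms and mean at most $d$. Chernoff's bound and (S.1) give $\max_i\sum_jP_{ij}\le d'$ w.h.p.

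Condition on such a $Z$, and let $s_k$ be the number of vertices at distance $k$ from a given vertex. Given the breadth-first search to depth $k$, $s_{k+1}$ is a sum of independent Bernoulli variables with mean at most $d's_k$. So $s_{k+1}\le d''\max(s_k,C\log p)$ except with probability $p^{-3}$. W.h.p., then, $s_k\le C(d'')^k\log p$ for all vertices and all $k$.

Since $d''>d$ is arbitrary and $\ell=O(\log p)$, the largest ball of radius $k\le\ell$ has size $\lesssim d^k$. By Lemma 1, $\|M_k\|_1\lesssim d^k$. This gives $\|G\|_1\lesssim\bar\mu^\ell$ and $\|\Lambda\|_1\lesssim1$. Both matrices are symmetric, so $\|R\|_2\lesssim\bar\mu^\ell$.

For the last bound, let $X_k\in\mathbb R^p$ have $i$th entry $\sum_\gamma(x_{\gamma_k}-\theta x_{\gamma_{k-1}})$, summed over paths of length $k$ from $i$. By (S.11),
$$
(1-\theta^2)(\Lambda x)_j=(1-\theta^2)x_j-\theta\sum_{v:A_{jv}=1}(x_v-\theta x_j). \tag{S.12}
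$$
That is, $(1-\theta^2)\Lambda x=(1-\theta^2)x-\theta X_1$.

For $k\ge1$, sum (S.12) with $j=\gamma_k$ over the paths of length $k$ from $i$. The neighbour $v=\gamma_{k-1}$ combines with the first term to give $x_{\gamma_k}-\theta x_{\gamma_{k-1}}$. Neighbours outside $\gamma$ extend the path. The remaining neighbours close a cycle. Thus
$$
(1-\theta^2)M_k\Lambda x=X_k-\theta X_{k+1}-\theta X_k^\circ,
$$
where the $i$th entry of $X_k^\circ$ sums $x_v-\theta x_{\gamma_k}$ over the cycle-closing pairs $(\gamma,v)$ with $\gamma_0=i$. Multiplying by $\theta^k$ and telescoping,
$$
(1-\theta^2)Rx=\theta^{\ell+1}X_{\ell+1}+\sum_{k=2}^\ell\theta^{k+1}X_k^\circ .
$$

Apply Lemma 2(ii) with $h$ the first coordinate function and $g=-\theta h$. Then $\psi=0$, so the first term has norm $\lesssim|\theta|^\ell(pd^\ell)^{1/2}=\mu^\ell(p/d^\ell)^{1/2}$.

A cycle-closing pair has $k+1$ vertices and $k+1$ edges. By (S.3), the expected number of such pairs in the whole graph is at most $\sum_{j=3}^{k+1}d^{k+1-j}\operatorname{tr}\mathcal W^j\le Ckd^k$. Since $\max_i|x_i|\lesssim1$, we obtain $\|X_k^\circ\|_2\lesssim d^k$. So the second term has norm $\lesssim\bar\mu^\ell$. ∎

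**The hypotheses.** Let $m=\lfloor T/(r+1)\rfloor\ge1$, so that $T/m\le2(r+1)$. Take disjoint sets $I_0,\dots,I_r$ of $m$ periods each. For $\varepsilon\in(0,1/2]$ and $\sigma\in[-1,1]^{I_0}$, extended by zero to $\mathbb R^T$, let $F_\sigma$ have first row
$$
f_\sigma=(T/m)^{1/2}\{(1-\varepsilon^2)^{1/2}\mathbf 1_{I_1}+\varepsilon\sigma\},
$$
and $k$th row $(T/m)^{1/2}\mathbf 1_{I_k}$ for $2\le k\le r$.

Let $G=G(A)$ be any symmetric matrix with $\|G\|_1\le\Gamma$, where $\Gamma$ is nonrandom and $8T\varepsilon\Gamma\le K$. Given $(A,Z)$, let $e\sim N(0,\Sigma_\sigma)$, where
$$
\Sigma_\sigma=(K/2)I_{pT}-(f_\sigma f_\sigma^\top-f_0f_0^\top)\otimes G. \tag{S.13}
$$
Since $\|f_\sigma f_\sigma^\top-f_0f_0^\top\|_1\le2T\varepsilon$, we have $\|\Sigma_\sigma\|_1\le K$ and $\Sigma_\sigma\succeq(K/4)I$. So every $\sigma\in\{\pm1\}^{I_0}$ gives a member of $\mathcal P(K)$. Let $\mathbb P_\sigma$ be the resulting law of $(A,Y)$.

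**Lemma 5.** *Put $R=I_p-G\Lambda$. Let $\zeta>0$ be nonrandom with $\zeta\ge\Gamma$, and suppose that $\max(\|R\|_2,\|Rx\|_2)\le\zeta$ w.h.p. Uniformly over $\sigma,\sigma'\in\{\pm1\}^{I_0}$ that differ in one coordinate,*
$$
\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le C\varepsilon\zeta K^{-1/2}+o(1).
$$

*Proof.* Define the cutoff
$$
\chi=1\{\|R\|_2\le\zeta\}\min\{1,(2-\|Rx\|_2/\zeta)_+\}.
$$
It is $1$-Lipschitz in $x$, and $E(1-\chi)\to0$. Let $\phi_\sigma(y)$ be the Gaussian density of $y=\operatorname{vec}(Y)$ given $(A,Z)$, and put
$$
q_\sigma(A,y)=\int\chi\,\Pi\,\phi_\sigma(y)\,dZ .
$$
The $L^1$ distance from $q_\sigma$ to the density of $\mathbb P_\sigma$ is $E(1-\chi)$. Let a dot denote the derivative in one coordinate of $\sigma$. It suffices to show that $\|\dot q_\sigma\|_{L^1}\le C\varepsilon\zeta K^{-1/2}$ on $[-1,1]^{I_0}$.

Put $L=f_\sigma\otimes I_p$. The mean of $\phi_\sigma$ is $Lx$ plus a term free of $x$ and $\sigma$, and its covariance is free of $x$. Hence $\nabla_x=-L^\top\nabla_y$ on $\phi_\sigma$ and its derivatives. By (S.13),
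$$
\dot\Sigma_\sigma=-(\dot LGL^\top+LG\dot L^\top).
$$
Let $v=\dot L^\top\nabla_y\phi_\sigma\in\mathbb R^p$. The formulas for differentiating a Gaussian density in its mean and covariance give
$$
\dot\phi_\sigma=-x^\top v+\tfrac12\operatorname{tr}(\dot\Sigma_\sigma\nabla_y^2\phi_\sigma)=-x^\top v+\operatorname{div}_x(Gv).
$$
Integrate the divergence by parts and use (S.11). There is no boundary term, because $v$ is bounded and $\Pi\le\prod_i\varphi_r(z_i)$. We obtain
$$
\dot q_\sigma=-\int\Pi\,v^\top\rho\,dZ,\qquad\rho=\chi Rx-G(\chi\nabla_xU-\nabla_x\chi).
$$
The vector $\rho$ does not depend on $y$. Since $\|\dot L\|_2=\varepsilon(T/m)^{1/2}\le C\varepsilon$,
$$
\int|v^\top\rho|\,dy\le(\rho^\top\dot L^\top\Sigma_\sigma^{-1}\dot L\rho)^{1/2}\le C\varepsilon K^{-1/2}\|\rho\|_2 .
$$
Finally, Lemma 4(i) gives $E\|\rho\|_2\le2\zeta+\Gamma(E\|\nabla_xU\|_2+1)\le C\zeta$. ∎

**Proof of Theorem 2.** Put $\delta=\eta/5$. We choose $(G,\Gamma,\zeta)$ in two cases.

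*Case 1: $\mu^2\le d$ and $T^2\le p$.* Let $\ell$ be the least positive integer with $d^\ell\ge p^{1-\delta}/T^2$. Then $d^\ell\le d\min(p^{1-\delta},p/T^2)$, so Lemma 4(ii) applies with $\delta/2$ in place of $\delta$. Put $\Gamma=p^\delta\bar\mu^\ell$ and $\zeta=T\Gamma$. Take $G$ from that lemma, and replace it by zero on the event $\|G\|_1>\Gamma$, whose probability tends to zero.

Since $(p/d^\ell)^{1/2}\le Tp^{\delta/2}$, the condition of Lemma 5 holds. Since $\bar\mu^2=d^a$,
$$
\zeta^2\le dp^{2\delta}T^2(p/T^2)^a\le2dp^{2\delta}/\mathcal R .
$$

*Case 2: $\mu^2>d$ or $T^2>p$.* Here $\mathcal R\le2/p$. Take $G=0$, $\Gamma=0$ and $\zeta=2\sqrt p$. Then $R=I_p$, the condition of Lemma 5 holds, and $\zeta^2\le8/\mathcal R$.

In both cases, set $\varepsilon=\min(1/2,\ p^{-\delta}K^{1/2}/\zeta)$. For large $p$,
$$
8T\varepsilon\Gamma\le8p^{-\delta}K^{1/2}\le K,\qquad\varepsilon^2\ge\tfrac14\min(1,Kp^{-\eta}\mathcal R).
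$$
By Lemma 5, neighbouring hypotheses are at total variation distance $o(1)$.

We finish with Assouad's argument (see Tsybakov, 2009, Section 2.7). Let $\mathrm h(\sigma,\sigma')$ be the fraction of coordinates in which two sign vectors differ. Then
$$
T^{-1}F_\sigma F_{\sigma'}^\top=\operatorname{diag}\{1-2\varepsilon^2\mathrm h(\sigma,\sigma'),1,\dots,1\}
$$
is positive definite, so $\mathrm{ME}(F_\sigma,F_{\sigma'})=4\varepsilon^2\mathrm h(\sigma,\sigma')$. Given an estimator $\widetilde F$, let $\widetilde\sigma$ minimize $\mathrm{ME}(\widetilde F,F_{\sigma'})$ over sign vectors $\sigma'$. The triangle inequality gives
$$
\mathrm{ME}(\widetilde F,F_\sigma)\ge\varepsilon^2\mathrm h(\widetilde\sigma,\sigma).
$$
Draw $\sigma$ uniformly. By the total variation bound, each coordinate of $\widetilde\sigma$ is wrong with probability at least $1/2-o(1)$, uniformly over estimators. Since $0\le\mathrm h\le1$,
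$$
\Pr\{\mathrm h(\widetilde\sigma,\sigma)\ge1/8\}\ge E\,\mathrm h(\widetilde\sigma,\sigma)-1/8\ge3/8-o(1).
$$
So for large $p$ there is a $\sigma$ under which $\mathrm{ME}(\widetilde F,F_\sigma)\ge\varepsilon^2/8$ with probability at least $1/3$. ∎

**Proof of Corollary 1.** If $\mu>1$, then $a>0$, and Theorem 1 with $\eta<a/2$ gives consistency.

If $\mu\le1$, then $\mathcal R\ge T^{-2}$. For each fixed $\eta$ and all large $p$, Theorem 2 with $K=p^\eta$ shows that every estimator has loss at least $1/(32T^2)$ with worst-case probability at least $1/3$. The same therefore holds for $K=p^{\eta_p}$ if $\eta_p\to0$ slowly enough. ∎
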